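\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{game}{Game}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Monopoly Beyond the Reputation Gap:\\ Far-Sighted Sellers in Online Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study price competition among sellers with unlimited capacity whose reputations grow with their transactions. Ma, Huang, Ba\c{s}ar, Liu, and Chen showed that a large reputation gap leads to monopoly when sellers plan as if reputations never changed. We drop this planning assumption and weaken the gap condition, while keeping pure strategies and prices no lower than cost. If the leader's monopoly profit exceeds his single-slot equilibrium profit by less than an explicit factor, then he serves all buyers forever in every subgame perfect equilibrium, whatever the discount factors. When the number of buyers per slot is constant, this factor is best possible, and for two sellers it is the exact threshold. For random arrivals of finite variance, the constant-arrival factor remains the best one that ensures long-run monopoly with high probability in large markets. Finally, any strict lead forces monopoly if the leader is patient enough relative to the market's transaction history.
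\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

\IEEEPARstart{A}{} sale on an online platform pays the seller twice. It brings a margin today, and it adds to the record that attracts buyers tomorrow. A seller who shares the market with a rival therefore helps to build that rival's reputation.

Ma, Huang, Ba\c{s}ar, Liu, and Chen \cite{Ma} modeled this feedback with a P\'olya urn. Their main result for unlimited capacity \cite[Theorems 2 and 3]{Ma} concerns markets whose two highest reputations satisfy
\begin{equation}\label{eq:gap}
r_{\max}>\rho\,r_{\rm sec}^2/c ,
\end{equation}
where $c$ is the unit cost and $\rho$ is the buyers' valuation parameter. It states that the only subgame perfect Nash equilibrium (SPNE) repeats the single-slot equilibrium, and that the leader's reputation tends to one. For closer reputations, they construct an SPNE in which patient sellers share the market \cite[Theorem 4]{Ma}.

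The monopoly result has two limitations. First, the sellers are myopic: in every slot they conjecture that reputations will stay fixed forever. Second, \eqref{eq:gap} says that no rival can undercut even the leader's monopoly price, so it covers only markets in which competition has already ended.

\subsection{Model and Problem Formulation}

We keep the market of \cite{Ma}, including pure strategies and prices no lower than cost, but let the sellers foresee how reputations evolve. Each buyer served counts as one transaction. We ask two questions.
\begin{itemize}
\item \emph{Reputation:} How large a lead forces monopoly for all discount factors?
\item \emph{Patience:} Does patience still help far-sighted sellers to share the market?
\end{itemize}

\subsection{Solutions and Contributions}

Let $B$ be the fraction by which the leader's monopoly profit exceeds his single-slot equilibrium profit. Condition \eqref{eq:gap} requires $B=0$. Our results are as follows.

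\begin{itemize}
\item \emph{Monopoly beyond the gap.} If $B=0$ or $B<\beta_\kappa$, then every SPNE has the outcome of repeated single-slot equilibrium play (Theorem~\ref{th:main}). This holds for any number of sellers and all discount factors. The constant $\beta_\kappa$ is explicit. Its index $\kappa$ measures the randomness of arrivals and is zero for constant arrivals.

\item \emph{Long-run monopoly.} If $B<\beta_0$, then the myopic dynamics of \cite{Ma} also converge to monopoly. So does every far-sighted SPNE, with high probability, when arrivals have finite variance and the transaction counts are large (Theorem~\ref{th:long}).

\item \emph{Sharpness.} For far-sighted sellers, $\beta_0$ cannot be increased, whatever the number of sellers and their ratings. With two sellers and constant arrivals, it is the exact threshold (Theorem~\ref{th:multi} and Corollary~\ref{co:sharp}).

\item \emph{A patient leader needs no gap.} Any strict lead forces monopoly once the leader's horizon $1/(1-\delta_1)$ exceeds a constant times one plus his transaction count (Theorem~\ref{th:patient}). This order is tight. The theorem also holds if reputation counts units sold.
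\end{itemize}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the results, Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

\subsection{Competition with Cumulative Advantage}

Dasgupta and Stiglitz \cite{DS} showed that learning by doing can turn a small initial advantage into dominance. Cabral and Riordan \cite{CR} studied increasing dominance in the Markov equilibrium of a price-setting duopoly. Related effects arise when firms learn from customer data \cite{PS,HW}. Our question concerns all pure SPNEs, including those sustained by punishments. In that setting, Mookherjee and Ray \cite{MR} found that learning by doing does not hinder collusion. We find that urn reputations can rule it out. We know of no earlier analysis of the game in \cite{Ma} without the myopic conjecture.

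\subsection{Collusion and Its Failure}

With fixed reputations, the market is a repeated Bertrand game with unequal costs, a class analyzed by Mikl\'os-Thal \cite{MT}. Fershtman and Pakes \cite{FP} observed that collusion is hard to sustain when a firm is close to exit. Wiseman \cite{Wi} gave conditions under which patient firms that risk bankruptcy fight a price war in every equilibrium. His theorem is the closest precedent for Theorem~\ref{th:patient}. In our market, the leader's incentive comes from the slowly fading harm that each conceded sale does to his own reputation.

Two of our tools are classical. Enlarging a region of certain victory by backward induction is the method of Harris and Vickers \cite{HV} for races. Our multi-seller equilibrium uses Friedman's reversion to competitive play \cite{Fr} and the common reputation-price ratio of \cite{Ma}.

\section{System Model}\label{sec:model}

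\subsection{Interactions between Sellers and Buyers}

There are $S\ge2$ sellers with unit cost $c>0$. In each slot $t=0,1,\dots$, seller $s$ has reputation $r_s$ and posts a price $p_s\ge c$. Then $k_t$ buyers arrive. The $k_t$ are independent copies of a positive integer random variable $k$, with finite mean $\lambda$ and least possible value $k_{\min}$.

A buyer who takes an amount $x$ from seller $s$ obtains $\rho\log(1+r_sx)-p_sx$. He therefore chooses a seller with the highest ratio $r_s/p_s$ and buys $x_s=(\rho/p_s-1/r_s)_+$ \cite[Lemmas 1 and 2]{Ma}. Nobody sells if the highest ratio is at most $1/\rho$.

Tied sellers split the buyers equally, except that a seller pricing at cost loses a tie against a seller pricing above cost. This exception replaces the $\varepsilon$-undercutting of \cite{Ma}.

We put $\gamma=c/\rho$ and assume $S\gamma<1$. This holds whenever the price intervals $[c,\rho r_s]$ of \cite{Ma} are initially nonempty and the reputations are not all equal. Measured in units of $\rho$, the profit from one buyer is
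\[
\pi(p,r)=\Big(1-\frac cp\Big)\Big(1-\frac{p}{\rho r}\Big).
\]

\subsection{Seller Reputation}

The state is the vector $X\in(0,\infty)^S$ of transaction counts. Seller $s$ has a fixed rating $\omega_s\in(0,1]$, and
\[
W_s=\omega_sX_s,\qquad W=\sum_sW_s,\qquad r_s=W_s/W .
\]
After each slot, $X_s$ increases by the number of buyers that seller $s$ served. We call this the \emph{transaction rule}; it follows the definition of $X_s$ in \cite{Ma}.

Theorem 3 of \cite{Ma} adds the amount sold instead, which we call the \emph{volume rule}. Theorem~\ref{th:patient} covers both rules. Our other results concern the transaction rule.

\section{Unlimited Capacity Scenario}\label{sec:results}

\subsection{Single-Slot Game Analysis}

We call sellers $2,\dots,S$ the \emph{rivals} and write
\[
W_*=\max_{j\ne1}W_j,\qquad u=\frac{W_*}{W_1},\qquad a=\frac{\gamma}{r_1},\qquad w=\max_{j\ne1}\frac{\omega_j}{\omega_1}.
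\]
Seller 1's monopoly profit per buyer is $M=(1-\sqrt a)_+^2$. He \emph{leads} if $u<1$. In that case $a\le S\gamma<1$, and no rival can take a buyer from him at any price $p_1\le c/u$.

Since $\pi$ is strictly concave in $p$, his unique best price in $[c,c/u]$ is the \emph{limit price} $p^L=c/\max\{u,\sqrt a\}$. This is the single-slot equilibrium price of \cite[Theorem 1]{Ma}. It earns $L=M-g>0$ per buyer, where
\[
g=(u-\sqrt a)_+^2/u .
\]
If $u\ge\sqrt a$, then $L=(1-u)(1-a/u)$. We define the \emph{monopoly premium} $B=g/L$. Condition \eqref{eq:gap} reads $u<\sqrt a$, so it implies $B=0$.

For two sellers, $a=\gamma(1+u)$. Let $u_g\in(0,1)$ solve $u^2=\gamma(1+u)$. Then $B=b(u)$, where $b=0$ on $[0,u_g]$ and
\[
b(u)=\frac{\big(u-\sqrt{\gamma(1+u)}\big)^2}{(1-u)\big(u-\gamma(1+u)\big)},\qquad u_g<u<1 .
\]

Write $X'\succeq X$ if $X_1'\ge X_1$ and $X_j'\le X_j$ for all rivals. The symbol $\ge$ between states is coordinatewise. For $v\in(0,1)$, define
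\[
F_v(X)=X_1-\frac{W_*}{v\omega_1}=X_1\Big(1-\frac uv\Big),\qquad
\R_v(Y)=\{X\ge Y:\ F_v(X)\ge F_v(Y)\}.
\]

\begin{lemma}\label{le:geo}
On the states where seller 1 leads, the following hold.
\begin{itemize}
\item[(i)] $M$ and $L$ are nondecreasing under $\succeq$, and $g$ is nonincreasing in $X_1$.
\item[(ii)] On $[u_g,1)$, the ratio $b(u)/u$ increases continuously and strictly from $0$ to $\infty$. Also, $B\le b(u)<u/(1-u)$.
\item[(iii)] If seller 1 leads at $Y$, then he leads throughout $\R_v(Y)$, and $B\le\max\{B(Y),b(v)\}$ there.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:geo}.\end{proof}

\subsection{Dynamic Game Analysis}

\begin{game}[Far-Sighted Seller Competition Game]\label{game}
\mbox{}
\begin{itemize}
\item Players: the $S$ sellers.
\item Histories: the initial state $X[0]$ and all past prices and arrivals.
\item Strategies: each seller chooses a price $p_s\ge c$ as a function of the history.
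\item Payoffs: seller $s$ receives his expected total profit, discounted by $\delta_s\in[0,1)$, along the true reputation process.
\end{itemize}
\end{game}

In the \emph{competitive profile}, a seller with strictly highest reputation posts his limit price, and every other seller posts $c$. Let $e_1=(1,0,\dots,0)$. When seller 1 leads at $X$, put
\begin{equation}\label{eq:V}
\hat X[t]=X+(k_0+\dots+k_{t-1})e_1,\qquad V(X)=\lambda\sum_{t\ge0}\delta_1^t\,\E L(\hat X[t]).
\end{equation}
The \emph{limit-pricing outcome} is the one in which seller 1 serves all buyers at the price $p^L(\hat X[t])$ in every slot $t$. Under it, $r_1[t]\to1$.

We call a state \emph{closed} if seller 1 leads there and, in every SPNE starting there, almost surely no rival ever sells.

\begin{lemma}\label{le:basic}
\mbox{}
\begin{itemize}
\item[(i)] If seller 1 leads at $X$, he can secure $V(X)$ against any strategies. The competitive profile is an SPNE.
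\item[(ii)] Every SPNE from a closed state has the limit-pricing outcome. Every state with $B=0$ is closed.
\item[(iii)] Suppose that, at some history of an SPNE, every possible next state is closed. Then seller 1 either earns nothing in the current slot or charges at most $c/u$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:basic}.\end{proof}

\subsubsection{Monopoly Market}

We measure the randomness of arrivals by
\[
\kappa=\frac2\lambda\,\sup\big\{\E[k-y\mid k>y]:\ y\ge k_{\min},\ \Pr(k>y)>0\big\},
\]
with $\kappa=0$ when $k$ is constant. Any law with nondecreasing hazard rate, such as a Poisson law conditioned to be positive, has $\kappa\le2$.

For finite $\kappa$, Lemma~\ref{le:geo}(ii) gives a unique root $\bar u_\kappa\in(u_g,1)$ of
\begin{equation}\label{eq:root}
b(u)\Big(\frac wu+\kappa\Big)=1 .
\end{equation}
We set $\beta_\kappa=b(\bar u_\kappa)>0$, and $\beta_\infty=0$.

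\begin{theorem}\label{th:main}
Suppose that seller 1 leads at $X[0]$, and that $B(X[0])=0$ or $B(X[0])<\beta_\kappa$. Then, for all discount factors, every SPNE of Game~\ref{game} has the limit-pricing outcome. In particular, no rival ever sells, and $r_1[t]\to1$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

Equation \eqref{eq:root} has a simple reading. Rivals tolerate a high price only if they expect to sell later. Conceding one buyer costs the leader $L$, and it keeps the rivals at the ratio $u$ for at most $w/u$ of his own sales. Each of those sales gains him at most $g$. The exchange does not pay if $Bw/u<1$. The term $\kappa$ accounts for a last batch of buyers whose size cannot be foreseen.

By Lemma~\ref{le:geo}(ii), the hypothesis holds whenever $u<\bar u_\kappa$. Since $b(u)<u/(1-u)$, it holds in particular if
\[
(1+\kappa)\frac{r_{\rm sec}}{r_{\max}}+w\le1 .
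\]
This test does not involve $c$ or $\rho$, whereas the region \eqref{eq:gap} vanishes as $c/\rho\to0$.

For the long-run market structure, the correction $\kappa$ can be removed.

\begin{theorem}\label{th:long}
Fix $\beta<\beta_0$. Suppose that seller 1 leads at $X[0]$ and $B(X[0])\le\beta$.
\begin{itemize}
\item[(i)] Consider any play in which seller 1, whenever he leads, earns at least $L(X[t])$ per arriving buyer. Then he serves all buyers from some slot on, and $r_1[t]\to1$.
\item[(ii)] If $k$ has finite variance, then in every SPNE of Game~\ref{game} the same conclusion holds with probability at least $1-C/X_1[0]$. The constant $C$ depends only on $\beta,\delta_1,S,\gamma$, the ratings, and the law of $k$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:long}.\end{proof}

Part (i) covers the myopic sellers of \cite{Ma} under the transaction rule. Those sellers play either the single-slot equilibrium or a multi-seller profile that pays the leader at least as much \cite[Eq.~(17)]{Ma}.

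\subsubsection{Multi-seller Market}

We next show that a rival can survive when the exchange described above does pay.

\begin{theorem}\label{th:multi}
Let seller 1 lead at $Y$, and suppose that
\[
B(Y)>Y_2/Y_1,\qquad r_j(Y)<\sqrt{\gamma r_1(Y)}\quad\text{for all }j\ge3 .
\]
For every $\epsilon>0$ there are $\bar\delta<1$ and $\Theta$ with the following property. If $\delta_1,\delta_2\ge\bar\delta$ and $(1-\delta_1)n\ge\Theta$, then Game~\ref{game} from $X[0]=nY$ has an SPNE in which, with probability at least $1-\epsilon$, sellers 1 and 2 both sell infinitely often and $\liminf_t r_2[t]>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:multi}.\end{proof}

\begin{corollary}\label{co:sharp}
Let $S=2$, let $k$ be constant, and let seller 1 lead at $Y$. If $B(Y)<\beta_0$, then limit pricing is the only SPNE outcome from $nY$, for all $n>0$ and all discount factors. If $B(Y)>\beta_0$, then for some $n$ and some discount factors both sellers survive forever in an SPNE.

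Moreover, for any $S$ and any ratings, $\beta_0$ cannot be replaced by a larger constant in Theorem~\ref{th:long}(ii), or in Theorem~\ref{th:main} with constant $k$.
\end{corollary}
\begin{proof}
For $S=2$, we have $Y_2/Y_1=u/w$. Thus $B(Y)>Y_2/Y_1$ is equivalent to $u>\bar u_0$, that is, to $B(Y)>\beta_0$. Apply Theorems~\ref{th:main} and~\ref{th:multi}.

For general $S$, let seller 2 be a best-rated rival. Take $u$ slightly above $\bar u_0$ and the other rivals' counts sufficiently small. Then Theorem~\ref{th:multi} applies, and $B(Y)$ is arbitrarily close to $\beta_0$.
\end{proof}

\subsubsection{A Patient Leader}

Theorem~\ref{th:multi} requires the leader to be patient, but not too patient. The second restriction is necessary.

\begin{theorem}\label{th:patient}
There is $\theta>0$, depending only on $S,\gamma,\lambda$ and the ratings, such that the following holds under either reputation rule. Suppose that seller 1 leads at $X[0]$ and
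\[
(1-\delta_1)(1+X_1[0])\le\theta .
\]
Then an SPNE exists, and in every SPNE no rival ever sells and $r_1[t]\to1$. Under the transaction rule, the outcome is limit pricing.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:patient}.\end{proof}

The constant $\theta$ depends neither on the size of the lead nor on the rivals' patience. The reason is that a conceded sale lowers the leader's profit in a distant slot $t$ by order $1/t$, and the harmonic series diverges. Under the transaction rule, Theorem~\ref{th:multi} shows that the order $1/X_1[0]$ for $1-\delta_1$ cannot be improved.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:root} for two sellers, using the values $c=0.1$ and $\rho=10$ of \cite{Ma}. With equal ratings and constant arrivals, the rival's critical reputation rises from $0.095$ to $0.309$. Unlike \eqref{eq:gap}, the new thresholds depend on the ratings, whose importance was observed by simulation in \cite{Ma}.

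\begin{table}[h]
\centering
\caption{Leader's Reputation Above Which Monopoly Is Guaranteed (Rounded)}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $w=1/2$ & $w=1$ & $w=2$\\ \hline
Condition \eqref{eq:gap} & 0.905 & 0.905 & 0.905\\ \hline
Theorem~\ref{th:main} with $\kappa=2$ & 0.725 & 0.761 & 0.806\\ \hline
Theorem~\ref{th:main} with $\kappa=0$ (exact) & 0.600 & 0.691 & 0.785\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

When sellers foresee the reputation dynamics, monopoly becomes inevitable while rivals can still constrain the leader's price. For a sufficiently patient leader, any lead is enough.

Several questions remain. For three or more sellers, we have found the best constant bound on $B$ under constant arrivals, but not the whole monopoly region. For random arrivals, we do not know the exact boundary for uniqueness between $\beta_\kappa$ and $\beta_0$. We have also left open the case $B=\beta_0$, the threshold under the volume rule, mixed strategies, and pricing below cost.

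\appendices

\section{Proof of Lemma~\ref{le:geo}}\label{ap:geo}

(i) Moving up in $\succeq$ raises both $r_1$ and the price cap $c/u$, so it raises $M$ and $L$. Also, $g=u(1-\sqrt a/u)_+^2$. As $X_1$ grows, $u$ falls and $\sqrt a/u=\sqrt{\gamma W_1W}/W_*$ rises.

(ii) Put $z=\sqrt{\gamma(1+u)}/u$, which decreases in $u$. For $u>u_g$, we have $z<1$ and
\[
\frac{b(u)}u=\frac{(1-z)^2}{(1-z^2u)(1-u)} .
\]
The right side increases in $u$, and it decreases in $z$ because $zu<1$. It tends to infinity as $u\to1$, since $z\to\sqrt{2\gamma}<1$. It is below $1/(1-u)$, since $(1-z)^2<1-z^2u$.

For $\beta\ge0$, put $\nu=\beta/(1+\beta)$. Then $B\le\beta$ means $g\le\nu M$, that is, $u-\sqrt a\le\sqrt{\nu u}\,(1-\sqrt a)$. Hence
\begin{equation}\label{eq:f}
B\le\beta\iff a\ge f(u)^2,\qquad f(u)=\frac{(u-\sqrt{\nu u})_+}{1-\sqrt{\nu u}} .
\end{equation}
Since $a\ge\gamma(1+u)$, taking $\beta=b(u)$ gives $B\le b(u)$.

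(iii) Take $\beta=\max\{B(Y),b(v)\}$. The function $f$ vanishes on $[0,\nu]$. On $(\nu,1)$, its derivative
\[
f'(u)=\frac{2-\sqrt\nu\,(\sqrt u+1/\sqrt u)}{2(1-\sqrt{\nu u})^2}
\]
is positive and nondecreasing. Thus $f$ and $f^2$ are convex. The function $G(x,y)=xf(y/x)^2$ is then convex and homogeneous, hence subadditive. By \eqref{eq:f}, $B\le\beta$ is equivalent to $G(W_1,W_*)\le\gamma W$.

Let $X\in\R_v(Y)$, and let $x$ and $y$ be the increases of $W_1$ and $W_*$ from $Y$ to $X$. Then $0\le y\le vx$, so seller 1 leads at $X$. We have $G(x,y)\le\gamma(x+y)$ because $b(y/x)\le\beta$; if $x=0$, set $G(0,0)=0$. Therefore
\[
G(W_1(X),W_*(X))\le\gamma W(Y)+\gamma(x+y)\le\gamma W(X).
\]

\section{Proof of Lemma~\ref{le:basic}}\label{ap:basic}

Under any play from $X$, we have $\hat X[t]\succeq X[t]$. Consequently, a price $p_1\le c/u(X[t])$ earns seller 1 at most $L(\hat X[t])$ per buyer. We also use the following fact, which holds under both reputation rules.

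\emph{Undercutting.} If seller 1 sells at a price above $c/u$, the strongest rival can obtain a positive payoff by pricing slightly above $c$. Indeed, that rival wins the current slot, and his later profits are nonnegative.

(i) Limit pricing wins all buyers whatever the rivals do, so it secures $V(X)$.

Now consider the competitive profile. Seller 1 cannot sell while a rival is strictly ahead, and otherwise he can sell only at prices up to $c/u$. So if he leads at $X$, no strategy gives him more than $V(X)$. The same applies to any strict leader.

A seller below the top cannot sell at any price, and he stays below the top. A seller tied at the top who raises his price sells nothing and falls behind forever. Hence no deviation is profitable.

(ii) In an SPNE from a closed state, the rivals' payoffs are zero. By undercutting, seller 1 never sells above $c/u$, so he earns at most $L(\hat X[t])$ per buyer in slot $t$. Since he can secure $V(X)$, he must serve all buyers at $p^L$ in slot 0. The same argument applies to the continuation equilibrium, and so to every slot.

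If $B(X)=0$, then $L(\hat X[t])=M(\hat X[t])$ for all $t$. This bounds seller 1's profit per buyer under any play. Again he must serve all buyers in slot 0, and the next state also has $B=0$.

(iii) If seller 1 sells alone, the rivals' payoffs are zero, and undercutting gives $p_1\le c/u$.

Suppose that he shares the buyers at a price above $c$. A slight price cut strictly raises his current profit and leads to a state that is higher in $\succeq$. By (ii), his equilibrium continuation payoff is $V$. Since $V$ is monotone and can be secured, the cut is profitable, a contradiction.

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

From now on, $\delta=\delta_1$, and $\sigma_t$ is the fraction of buyers that seller 1 serves in slot $t$. We write $\E_t$ for expectation given the history before slot $t$. Prices and shares in slot $t$ are determined by that history.

For given $v$, put $m=w/v$. One transaction of a rival lowers $F_v$ by at most $m$, so
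\begin{equation}\label{eq:drift}
F_v(X[t+1])-F_v(X[t])\ge k_td_t,\qquad d_t=\sigma_t-m(1-\sigma_t).
\end{equation}

We first prove the following claim.

\emph{Claim.} Suppose that all states with $u<v$ are closed. Let seller 1 lead at $Y$, and suppose that $\beta\ge\max\{B(Y),b(v)\}$ satisfies $\beta(m+\kappa)<1$. Then $Y$ is closed.

\emph{Step 1: an extremal state.} Assume that $Y$ is not closed. Choose $\eta\in(0,1)$ with $\beta(m+\kappa+2\eta)<1$. Every non-closed state has $F_v\le0$. We can therefore choose a non-closed $X\in\R_v(Y)$ at which $F_v$ is within $\eta$ of its supremum over the non-closed states of $\R_v(Y)$. Then
\begin{equation}\label{eq:ext}
\text{every }X'\ge X\text{ with }F_v(X')>F_v(X)+\eta\text{ is closed.}
\end{equation}

Take an SPNE from $X$ and a finite arrival sequence of positive probability along which a rival sells. Consider the first slot with any sale; the state is still $X$. If seller 1 sold alone there, $F_v$ would rise by at least one, and the next state would be closed. So a rival sells in that slot. Passing to the continuation equilibrium, we may assume that a rival sells in slot 0. In particular, $\sigma_0\le1/2$.

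\emph{Step 2: the leader's excess profit.} Write $g=g(X)$ and $L=L(X)$. Lemma~\ref{le:geo}(iii) gives $g\le\beta L$, so $gm\le L$. Let $\pi_t$ be seller 1's profit per buyer served, with $\pi_t=0$ if he does not sell. Put
\[
y_t=\sigma_t\pi_t-L(\hat X[t]).
\]
His equilibrium payoff is $V(X)+\lambda\E\sum_t\delta^ty_t$. Since $\pi_t\le M(\hat X[t])$, Lemma~\ref{le:geo}(i) gives
\begin{equation}\label{eq:y}
y_t\le\sigma_tg(\hat X[t])-(1-\sigma_t)L(\hat X[t])\le\sigma_tg-(1-\sigma_t)L\le gd_t .
\end{equation}

\emph{Step 3: a potential.} Let $D_t=\eta-\sum_{i<t}k_id_i$, and let $\tau\le\infty$ be the first $t$ with $D_t<0$. By \eqref{eq:drift} and \eqref{eq:ext}, the state $X[\tau]$ is closed when $\tau<\infty$. Define
\[
\Phi_t=D_t+\lambda\kappa/2\quad\text{for }t<\tau,\qquad \Phi_t=0\quad\text{for }t\ge\tau .
\]
We show that
\begin{equation}\label{eq:pot}
\lambda y_t\le g\,(\Phi_t-\E_t\Phi_{t+1}).
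\end{equation}
There are three cases.
\begin{itemize}
\item If $t\ge\tau$, then $y_t\le0$ by Lemma~\ref{le:basic}(ii), and the right side is zero.
\item If $t<\tau$ and $k_{\min}d_t>D_t$, then every possible next state is closed and $\Phi_{t+1}=0$. Lemma~\ref{le:basic}(iii) gives $y_t\le0$.
\item If $t<\tau$ and $k_{\min}d_t\le D_t$, then
\[
\Phi_t-\E_t\Phi_{t+1}=\lambda d_t-\E_t\big[(k_td_t-D_t-\lambda\kappa/2)\,\mathbf 1\{k_td_t>D_t\}\big].
\]
If the indicated event has positive probability, then $0<d_t\le1$ and $D_t/d_t\ge k_{\min}$. The last expectation is then nonpositive by the definition of $\kappa$. Now apply \eqref{eq:y}.
\end{itemize}
Since $\Phi_t\ge0$, summing \eqref{eq:pot} with weights $\delta^t$ yields
\begin{equation}\label{eq:future}
\lambda\E\sum_{t\ge1}\delta^ty_t\le g\,\E\Phi_1\le g\big(\eta+\lambda\kappa/2+\lambda m(1-\sigma_0)\big).
\end{equation}

\emph{Step 4: a profitable deviation.} In slot 0, seller 1 can serve all buyers at a profit arbitrarily close to $\pi^+=\max\{\pi_0,L\}$ each. He can use limit pricing afterwards. His equilibrium payoff is therefore at least $V(X)+\lambda(\pi^+-L)$. By \eqref{eq:future},
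\[
\lambda(1-\sigma_0)L\le\lambda(\pi^+-\sigma_0\pi_0)\le g\big(\eta+\lambda\kappa/2+\lambda m(1-\sigma_0)\big).
\]
As $1-\sigma_0\ge1/2$ and $\lambda\ge1$, this gives $1\le\beta(m+\kappa+2\eta)$. That contradicts the choice of $\eta$ and proves the claim.

\emph{Step 5: enlarging the closed region.} Lemma~\ref{le:basic}(ii) covers $B=0$, so assume $\kappa<\infty$. Let $v^*$ be the largest $v\le1$ such that all states with $u<v$ are closed. Then $v^*\ge u_g$.

Suppose that $v^*<\bar u_\kappa$. By continuity, some $v'\in(v^*,1)$ satisfies $b(v')(w/v^*+\kappa)<1$. Every state with $u<v'$ has $B\le b(v')$, so it is closed by the claim with $v=v^*$ and $\beta=b(v')$. This contradicts the choice of $v^*$. Hence $v^*\ge\bar u_\kappa$.

Finally, let $B(X[0])<\beta_\kappa$. Choose $v<\bar u_\kappa$ with $b(v)\ge B(X[0])$. The claim with $\beta=b(v)$ shows that $X[0]$ is closed, and Lemma~\ref{le:basic}(ii) completes the proof.

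\section{Proof of Theorem~\ref{th:long}}\label{ap:long}

Choose $v_0\in(0,\bar u_0)$ with $b(v_0)\ge\beta$, and let $v_{i+1}=(v_i+wb(v_i))/2$. Since $wb(v)<v$ on $(0,\bar u_0)$, we have $wb(v_i)<v_{i+1}<v_i$. By continuity, the sequence falls below $u_g$ after finitely many steps.

Stage $i$ starts at a state $Y$ with $B(Y)\le b(v_i)$ and ends when $u<v_{i+1}$. Then $B\le b(v_{i+1})$, so the next stage can start. After the last stage, $B=0$, and in both parts of the theorem seller 1 serves all buyers from then on.

It remains to show that each stage ends. Fix a stage, restart the clock, and put $v=v_{i+1}$ and $m=w/v$. Thus $mb(v_i)<1$.

(i) On $\R_v(Y)$, we have $\sigma_t\ge L/M\ge1/(1+b(v_i))$. Hence
\[
d_t\ge\frac{1-mb(v_i)}{1+b(v_i)}>0 .
\]
By \eqref{eq:drift}, the state stays in $\R_v(Y)$ and $F_v$ eventually becomes positive, which means $u<v$.

(ii) Choose $\beta'$ with $b(v_i)<\beta'<1/m$. The bound $B(Y)\le b(v_i)$ keeps $u$ away from one, because $L\le1-u$ and $M\ge(1-\sqrt{S\gamma})^2$. By uniform continuity of $B$ in the reputations, there is $\epsilon>0$, independent of $Y$, such that $Y'=Y-\epsilon Y_1e_1$ has $B(Y')\le\beta'$. So $B\le\beta'$ on $\R_v(Y')$.

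Suppose that $X[t]\in\R_v(Y')$. Seller 1 can secure $\lambda L(X[t])/(1-\delta)$. Also, $K$ further transactions raise $M$ by at most $O(K/Y_1)$. Therefore
\[
(1-\delta)\E_t\sum_{j\ge0}\delta^j\sigma_{t+j}\ge\frac1{1+\beta'}-O(1/Y_1).
\]
Put $Z_t=\E_t\sum_{j\ge0}\delta^jd_{t+j}$ and $d_*=(1-m\beta')/(2+2\beta')>0$. For large $Y_1$, it follows that $(1-\delta)Z_t\ge d_*$ whenever $X[t]\in\R_v(Y')$.

The identity $d_t=Z_t-\delta\E_tZ_{t+1}$ gives
\[
\sum_{t<n}k_td_t=\lambda(1-\delta)\sum_{t<n}Z_t+\lambda\delta(Z_0-Z_n)+N_n ,
\]
where
\[
N_n=\sum_{t<n}\big[(k_t-\lambda)d_t+\lambda\delta(Z_{t+1}-\E_tZ_{t+1})\big].
\]
The $Z_t$ are bounded, and $N_n$ is a martingale whose increments have bounded second moments. Apply Doob's inequality to the range $n\le Y_1$ and to each range $2^jY_1<n\le2^{j+1}Y_1$. Outside an event of probability $O(1/Y_1)$, we obtain
\[
|N_n|\le(\epsilon Y_1+\lambda d_*n)/2\quad\text{for all }n .
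\]
When this bound holds and $Y_1$ is large, \eqref{eq:drift} and induction on $n$ give
\[
F_v(X[n])\ge F_v(Y)-\epsilon Y_1+\lambda d_*n/2=F_v(Y')+\lambda d_*n/2 .
\]
So the state stays in $\R_v(Y')$, and the stage ends.

Each stage has $Y_1\ge X_1[0]$, so a union bound proves (ii) for large $X_1[0]$. Increasing $C$ covers the remaining values.

\section{Proof of Theorem~\ref{th:multi}}\label{ap:multi}

\emph{Step 1: prices.} Put $z=\sqrt{a(Y)}$ and $x=Y_2/Y_1$. To \emph{serve} a slot, seller $s\in\{1,2\}$ posts $z\rho r_s$ while all others post $\rho$. His profit per buyer is
\[
\pi^{(s)}(X)=(1-z)\Big(1-\frac{\gamma}{zr_s}\Big).
\]
Note that $\gamma/z=\sqrt{\gamma r_1(Y)}$. Sellers $j\ge3$ cannot match the ratio $1/(z\rho)$ at any price $p_j\ge c$, and their reputations only fall. Since $B(Y)>0$, seller 2 is the strongest rival and $r_2(Y)>\gamma/z$.

For $0<x_-<x<x_+$, let
\[
\C=\{X:\ X_1\ge nY_1,\ x_-\le X_2/X_1\le x_+,\ X_j=nY_j\text{ for }j\ge3\}.
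\]
On the part of $\C$ where $X_2/X_1=x$, the ratio $u$ is constant and $r_1,r_2$ are nondecreasing in $X_1$. There $a\le a(Y)$ and $z<u$, so
\[
\frac{\pi^{(1)}}L=\frac{(1-z)(1-a/z)}{(1-u)(1-a/u)}\ge1+B(Y)>1+x .
\]
All these quantities are continuous in $X_2/X_1$ and in $n/X_1\in[0,1/Y_1]$. By compactness, we can choose $x_\pm$ and $\alpha>0$, independently of $n$, so that all $X\le X'$ in $\C$ satisfy
\begin{equation}\label{eq:slack}
u(X)\le1-\alpha,\qquad\pi^{(2)}(X')\ge\alpha,\qquad\frac{\pi^{(1)}(X')}{1+x_+}\ge L(X)+\alpha .
\end{equation}

\emph{Step 2: strategies.} Fix a periodic schedule in which the numbers of slots served by sellers 2 and 1 have a rational ratio $q\in(x_-,x_+)$. Under this schedule, both
\[
D^-=X_2-x_-X_1\qquad\text{and}\qquad D^+=x_+X_1-X_2
\]
have positive drift per period. Fix a small $\zeta\in(0,\epsilon/3)$. By the strong law of large numbers, there is $H$ with the following property. From any starting slot, with probability at least $1-\zeta$, neither $D^\pm$ ever falls more than $H$ below its starting value under the schedule.

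The sellers follow the schedule, except during \emph{repairs}. If $D^-<H$, seller 2 serves until $D^-\ge2H$. If $D^+<H$, seller 1 serves until $D^+\ge2H$. A repair in progress is completed before another starts. If anyone deviates, or if the state leaves $\C$, all switch to the competitive profile forever.

A repair lasts at most $H'=\lceil2H/\min\{1,x_+\}\rceil$ slots. Moreover, $D^-+D^+\ge(x_+-x_-)nY_1$ on $\C$. For large $n$, the two triggers are thus incompatible. By Markov's inequality, from any slot of a repair, that repair ends with both $D^\pm\ge2H$ with probability at least $1-\zeta$.

Now consider any history before the switch. Three events each fail with probability at most $\zeta$:
\begin{itemize}
\item the next repair, if there is one, starts inside $\C$;
\item this repair, or the one in progress, ends with both $D^\pm\ge2H$;
\item no further repair occurs.
\end{itemize}
So, with probability at least $1-3\zeta$, the state stays in $\C$ forever and the schedule is followed in all but at most $H'$ slots. This gives the stated long-run behavior.

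\emph{Step 3: incentives.} Profits per buyer are bounded, so it suffices to check one-shot deviations before the switch. Sellers $j\ge3$ earn zero whatever they do. Multiply seller $s$'s payoff by $(1-\delta_s)/\lambda$. By \eqref{eq:slack} and Step 2, conforming at state $X$ gives sellers 1 and 2 at least
\[
L(X)+\alpha-3\zeta-o(1)\qquad\text{and}\qquad\frac{\alpha q}{1+q}-3\zeta-o(1),
\]
respectively. Here $o(1)\to0$ as $\bar\delta\to1$, uniformly in the history and in large $n$.

Since $L$ is Lipschitz in $(u,a)$, we have $L(X+Ke_1)\le L(X)+O(K/X_1)$. A deviation therefore gives seller 1 at most
\[
(1-\delta_1)\Big(1+\frac{V(X)}\lambda\Big)\le1-\delta_1+L(X)+O\Big(\frac1{(1-\delta_1)n}\Big).
\]
After deviating, seller 2 earns nothing in later slots unless he has caught up with seller 1 in the current slot. So he obtains at most
\[
1-\delta_2+\Pr\big(k\ge\alpha\omega_1nY_1/\omega_2\big).
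\]
Choose $\zeta$ small, then $\bar\delta$ close to one, and then $\Theta$ large. Since $n\ge\Theta$, neither deviation is profitable.

\section{Proof of Theorem~\ref{th:patient}}\label{ap:patient}

We treat both rules together and take $\theta\le1/2$, so that $\delta>0$. The positive constants $c_1,c_2,\dots$ depend only on $S,\gamma,\lambda$ and the ratings.

Selling an amount $x$ to one buyer at reputation $r$ earns
\[
P(x,r)=\frac{xr}{1+xr}-\gamma x\le\min\{1,xr\}.
\]
The sale adds $1$ or $x$ to the seller's count, depending on the rule. This increment lies between $P(x,r)$ and $1/\gamma$. At the limit price, both the amount and the increment are at least $h_{\min}=\min\{1,(S\gamma)^{-1/2}-1\}$.

\emph{Step 1: a shadow strategy.} Fix a strategy profile and a starting state $X$ where seller 1 leads. Let $x_t$ be the amount he sells to each of his buyers in slot $t$, with $x_t=0$ if he does not sell. It is a function of past arrivals.

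His \emph{shadow strategy} sells every buyer $\hat x_t$, the larger of $x_t$ and the amount demanded at the current limit price. In this appendix, $\hat X[t]$ denotes the state under the shadow strategy. By induction, $\hat X[t]\succeq X[t]$ and the required price lies in $[c,p^L(\hat X[t])]$. So the shadow strategy wins all buyers whatever the rivals do.

Let $r_t\le\hat r_t$ be his two reputations, and put
\[
y_t=\sigma_tP(x_t,r_t)-P(\hat x_t,\hat r_t).
\]
If the profile is an SPNE, then
\begin{equation}\label{eq:IR}
\E\sum_t\delta^ty_t\ge0 .
\end{equation}
We need two facts.
\begin{itemize}
\item[(a)] If $y_t>0$, then $P(x_t,r_t)>L(\hat X[t])$, and seller 1 sells at a price above $c/u(X[t])$.
\item[(b)] If $g(\hat X[t])=0$, then $y_t\le-c_1(\hat r_t-r_t)$.
\end{itemize}
If $\hat x_t=x_t$, both follow from $x_t\in[h_{\min},1/\gamma]$ and
\[
P(x,\hat r)-P(x,r)=\frac{x(\hat r-r)}{(1+xr)(1+x\hat r)} .
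\]
Otherwise, the shadow profit is $L(\hat X[t])$, which gives (a). For (b), regard $M$ as a function of $r_1$, so that $y_t\le M(r_t)-M(\hat r_t)$. With $\mu=1-\sqrt{S\gamma}$, we have
\[
\sqrt{M(\hat r_t)}\ge\mu,\qquad\sqrt{M(\hat r_t)}-\sqrt{M(r_t)}\ge\min\{\mu,\sqrt\gamma/2\}(\hat r_t-r_t).
\]
Multiplying these inequalities gives (b).

After any sale by a rival, $\hat r_t>r_t$ forever. So (b) and \eqref{eq:IR} show that states with $g=0$ are closed under both rules.

\emph{Step 2: an extremal state of bounded size.} Suppose that the given initial state $Y$ is not closed. Put $v=\sqrt\gamma/2$ and $m=w/v$. By Step 1, every non-closed state has $u>2v$, and hence $F_v<-X_1$. Choose
\[
\eta=\frac{\mu^2}{2(1+B(Y))}.
\]
As in Appendix~\ref{ap:main}, select a non-closed $X\in\R_v(Y)$ satisfying \eqref{eq:ext}. Since $b(v)=0$, Lemma~\ref{le:geo}(iii) gives $L(X)\ge2\eta$. Also,
\[
-X_1>F_v(X)\ge F_v(Y)>-Y_1/v ,
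\]
so $X_1<Y_1/v$.

Fix an SPNE from $X$ in which a rival sells with positive probability. Put $n=1+Y_1/v^2$, and let $T$ be the first slot with $\hat X_1[T]\ge n$. Then $T\le\bar T=\lceil n/h_{\min}\rceil$. For $t\ge T$, we have $u(\hat X[t])\le X_1/n<v$, so $g(\hat X[t])=0$.

Let $k_t\xi_t$ be the total increase of the rivals' counts in slot $t$. The factor $\xi_t\le1/\gamma$ is known before $k_t$. Put $R=\sum_{t<T}\xi_t$.

\emph{Step 3: the gain before $T$.} Consider the slots $t<T$ with $y_t>0$. If seller 1 shares such a slot with a rival, both have the same share and the same value of $xr$. Hence $y_t\le\xi_t$.

Let $I$ be the set of the remaining such slots, in which he sells alone. Let $h_t$ be his increment per buyer. For $t\in I$, we have $y_t\le h_t$, and (a) gives $h_t>L(X)\ge2\eta$.

By (a) and undercutting, some possible next state after $t\in I$ is not closed. By \eqref{eq:ext}, this implies $F_v(X[t])+h_t\le F_v(X)+\eta$. Applying this to the last slot of $I$ gives
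\[
\sum_{t\in I}h_t\le\eta+m\sum_{t<T}k_t\xi_t .
\]
The left side is zero or at least $2\eta$, so it is at most $2m\sum_{t<T}k_t\xi_t$. Therefore
\begin{equation}\label{eq:gain}
\E\sum_{t<T}\delta^ty_t\le(1+2m\lambda)\,\E R .
\end{equation}

\emph{Step 4: the loss after $T$.} By (b), $y_t\le0$ for $t\ge T$. Now let $t\ge\bar T$. The rivals' total weight at $X[t]$ exceeds that at $\hat X[t]$ by at least $\omega_{\min}R$, where $\omega_{\min}=\min_s\omega_s$. We also have $\hat r_t\ge1/S$, $W(\hat X[t])\le S\hat X_1[t]$, $R\le\bar T/\gamma$, and $\hat X_1[t]\ge n$. Thus
\[
\hat r_t-r_t\ge\hat r_t\,\frac{\omega_{\min}R}{W(\hat X[t])+\omega_{\min}R}\ge\frac{c_2R}{\hat X_1[t]} .
\]
On the event $i<T$, we have $\E_i\hat X_1[t]\le n+\lambda t/\gamma\le c_3t$. Apply Jensen's inequality conditionally to each term $\xi_i\mathbf 1\{i<T\}$ of $R$. Together with (b), this gives $\E y_t\le-c_4\E R/t$. By \eqref{eq:IR} and \eqref{eq:gain},
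\[
0\le\Big(1+2m\lambda-c_4\sum_{t\ge\bar T}\frac{\delta^t}t\Big)\E R .
\]

The sum is at least $\int_{\bar T\log(1/\delta)}^\infty e^{-z}z^{-1}\,dz$, and $\bar T\log(1/\delta)\le c_5\theta$. For small $\theta$, the bracket is therefore negative, so $\E R=0$. Then \eqref{eq:IR}, \eqref{eq:gain}, and (b) force $\hat r_t=r_t$ almost surely for all $t\ge T$. So no rival ever sells, a contradiction. Hence $Y$ is closed.

\emph{Step 5: convergence and existence.} Under the transaction rule, Lemma~\ref{le:basic} completes the proof.

Under the volume rule, take any SPNE from $Y$. By undercutting and (a), all $y_t\le0$, so \eqref{eq:IR} gives $y_t=0$ almost surely. Hence either $x_t=\hat x_t\ge h_{\min}$, or $x_t\ge P(x_t,r_t)=L(\hat X[t])\ge L(Y)$. Seller 1's count thus tends to infinity, and $r_1[t]\to1$.

For existence, restrict a strict leader to prices in $[c,p^L]$. His problem is then a discounted dynamic program with continuous compact action sets, bounded continuous rewards, and weakly continuous transitions. Its Bellman operator is a contraction on bounded continuous functions, so an optimal stationary policy exists.

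Use this policy in place of limit pricing in the competitive profile. Against that profile, the leader can sell only at prices up to $c/u$. By (a), each of his strategies therefore earns no more than its shadow, which uses only the restricted prices. The other sellers cannot gain, exactly as in Lemma~\ref{le:basic}(i). So the profile is an SPNE.

\end{document}
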